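# WHEN IS LEAST SQUARES CROSS-VALIDATION OPTIMAL IN EVERY ORTHONORMAL SYSTEM?

Claude

*Autonomous unpublished manuscript*

We show that least squares cross-validation, run over all truncation points of an orthogonal series, asymptotically minimises integrated square error in probability. This holds for every orthonormal basis on a nonatomic sample space, and for every bounded density which is not a finite combination of basis functions. It follows from a finite sample inequality whose constant does not depend on the space, the basis or the density. The inequality extends to diffusion estimators and other ordered, commuting smoothers. It then involves the logarithm of a constant comparing the diagonal of the kernel with its squared norm, and this constant cannot be omitted. For models which are not nested we obtain a characterisation. Suppose the smallest error is of larger order than $n^{-1}\sup f$. Then cross-validation is optimal, uniformly over orthonormal systems and bounded densities, if and only if every finite union or intersection of models is already that of a bounded number of them.

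## 1. Introduction.

Let $X_1,\dots,X_n$ be a random sample from a density $f$, and let

$$f_n(x\mid w)=n^{-1}\textstyle\sum_{j=1}^n K_w(x,X_j)$$

be an estimator depending on a smoothing parameter $w$. Rudemo (1982) and Bowman (1984) proposed the choice $\hat w$ which minimises

$$\beta_n(w)=\int f_n^2(\cdot\mid w)-2\{n(n-1)\}^{-1}\textstyle\sum_{i\ne j}K_w(X_i,X_j),\tag{1.1}$$

or a close variant of it. The aim is to minimise the integrated square error $I_n(w)=\int\{f_n(\cdot\mid w)-f\}^2$, and the choice is called asymptotically optimal if

$$I_n(\hat w)\big/\inf_w I_n(w)\to1\quad\text{in probability}.\tag{1.2}$$

Hall (1983) gave the first proof of such a result, for kernel estimators on the line. He assumed two derivatives and a tail condition, and considered windows of order $n^{-1/5}$. Stone (1984) proved almost sure optimality for compactly supported, Hölder continuous kernels on $\mathbb R^d$, asking only that $f$ and its marginals be bounded.

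The criterion (1.1) makes sense on any sample space and for any linear estimator. Its theory has been extended to classical orthogonal series (Hall, 1987), to delta sequence estimators (Marron, 1987), and to collections of projection estimators (Massart, 2007; Celisse, 2014; Arlot and Lerasle, 2016). Lerasle, Magalhães and Reynaud-Bouret (2016) treat penalised selection among general kernels. On Riemannian manifolds, the order of a cross-validated window is obtained in the recent preprint arXiv:2612.43616. These results use either the special form of the kernel, or uniform bounds on it together with limits on the number or size of the candidates. Such conditions supply high moments or exponential inequalities. They leave open whether optimality is a property of cross-validation itself, or of the well behaved estimators to which it has been applied.

For regression with independent, light tailed errors, Kneip (1994) showed that it is enough for the smoothers to be ordered. His argument is not available here. The empirical coefficients in an arbitrary basis are dependent, and may have no moment beyond the second. Moreover, integrated square error need not be close to its mean. A basis function carried by a set of probability $o(n^{-1})$ contributes fully to the variance, although the sample will usually miss it. Thus the comparison with mean integrated square error, on which the proofs of Hall and Stone rest, is also lost.

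We shall prove that Hall's expansion of the criterion nevertheless holds for every orthonormal basis, with a remainder controlled by the realised error. We then determine exactly which classes of models share this property with the nested ones. For ordered smoothers other than projections one further constant enters, through its logarithm, and we show that the analogue of Kneip's theorem is false without it.

## 2. Results.

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space for which the real space $L^2(\mu)$ is separable. Integrals, norms and inner products refer to $\mu$. We assume throughout that $n\ge2$ and that

$$b=\operatorname{ess\,sup}f<\infty.\tag{2.1}$$

Let $A$ be any self-adjoint operator in $L^2(\mu)$. For a bounded Borel function $u$ on the line, we write $u$ also for the operator $u(A)$. A Borel function $w$ with values in $[0,1]$ is a *filter* if there is a measurable map $k_w:\mathcal X\to L^2(\mu)$ such that $(w^{1/2}g)(x)=\langle k_w(x),g\rangle$ almost everywhere, for each $g$. The operator $w$ then has kernel $K_w(x,y)=\langle k_w(x),k_w(y)\rangle$.

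Let $W$ be a class of filters, and let $\kappa\ge1$ be a constant such that

$$K_w(x,x)\le\kappa\Big\{b+\int K_w^2(x,y)\,d\mu(y)\Big\}\quad\text{for each }w\in W\text{ and almost all }x.\tag{2.2}$$

We take $W$ to be countable. If $I_n$ and $\beta_n$ depend continuously on a window size, the results pass from rational windows to all windows. The main examples follow.

(a) *Orthogonal series.* Let $\{\phi_j\}$ be any orthonormal system. Put $A\phi_j=j\phi_j$, with $A=0$ on the orthogonal complement. The indicator of a finite set $m$ of positive integers is a filter, with kernel $\sum_{j\in m}\phi_j(x)\phi_j(y)$. Condition (2.2) always holds with $\kappa=1$. Any increasing sequence of finite dimensional histogram or spline spaces is of this form.

(b) *Diffusion estimators* (see Botev, Grotowski and Kroese, 2010). Let $A\ge0$ and $w_h(\lambda)=e^{-h|\lambda|}$, with heat kernel $p_h(x,y)$. Then (2.2) holds if $p_h(x,x)\le\kappa p_{2h}(x,x)$. This is so for all $h>0$ on a compact Riemannian manifold, and for the normal kernel on $\mathbb R^d$ with $\kappa=2^{d/2}$. It also holds if the search is confined to values of $h$ with $\sup_xp_h(x,x)\le\kappa b$.

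(c) *Categorical data.* If $\mu$ is counting measure on $N$ points, then $K_w(x,x)\le1\le Nb$. Thus $\kappa=N$ serves for every class of filters.

The *breadth* of $W$ is the least $s\ge1$ with the following property. In each finite subclass of $W$, the pointwise maximum is the maximum of at most $s$ members of the subclass, and the pointwise minimum is the minimum of at most $s$ members. For a class of sets, read union and intersection for maximum and minimum.

A class has breadth one precisely when it is totally ordered. If $s$ orthogonal components of $f$ are smoothed separately, each by an ordered class, the breadth is at most $s$. The term is borrowed from lattice theory. A class of sets has finite breadth if and only if it has finite star number, in the sense used by Hanneke and Yang (2015) in the study of active learning.

Following Hall (1983), define $r_n(w)$ by

$$\beta_n(w)=I_n(w)-2n^{-1}\textstyle\sum_{1}^n f(X_j)+\displaystyle\int f^2+r_n(w).\tag{2.3}$$

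We measure error in units of $b/n$, writing $D(w)=nI_n(w)/b$ and $D_*=\inf_WD(w)$. For $\tau\ge1$ put

$$\Psi(D)=\tau L^2D^{1/2}+\tau^2L^4,\qquad L=L(D)=\log(e+\kappa+\tau+D).$$

THEOREM 1. *Assume* (2.1) *and* (2.2), *and let $W$ have breadth at most $s$. There is a constant $C$, depending only on $s$, such that for each $\tau\ge1$, with probability at least $1-C\tau^{-2}$,*

$$|r_n(w)|\le(b/n)\,\Psi\{D(w)\}\quad\text{for all }w\in W.\tag{2.4}$$

There is no restriction on the number of candidates or on their dimension. The power $D^{1/2}$ cannot be reduced. Indeed, let $f$ be uniform and let $w$ project onto the constants and $m$ Rademacher functions. Then $(D,nr_n)$ converges in distribution to $(\chi^2_m,\,-2(\chi_m^2-m))$.

From now on $\hat w$ is any measurable choice satisfying $\beta_n(\hat w)\le\inf_W\beta_n+b/n$. The tolerance allows for an infimum which is not attained. Under the conditions of Theorem 1 the infimum is almost surely finite, since $D-\Psi(D)$ is bounded below.

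THEOREM 2. *Under the conditions of Theorem* 1, *with probability at least $1-C\tau^{-2}$,*

$$I_n(\hat w)\le\inf_WI_n(w)+C(b/n)\Psi(D_*),\tag{2.5}$$

*where $C$ depends only on $s$. Consequently* (1.2) *holds whenever $s$ is bounded and $D_*/\log^4(e+\kappa)\to\infty$ in probability. The space, the operator, the class and the density may all vary with $n$.*

Since $C$ depends on nothing but $s$, the basis or the operator may be constructed in any manner from independent data. For a fixed density, the condition on $D_*$ is almost automatic.

THEOREM 3. *Let $\mu$ be nonatomic, and let $f$ and the totally ordered class $W$ be fixed and satisfy* (2.1) *and* (2.2). *Suppose some sequence in $W$ converges strongly to the identity, and that $wf\ne f$ for every $w\in W$. Then* (1.2) *holds.*

*In particular,* (1.2) *holds for the choice of truncation point in every orthonormal basis, for every bounded density which is not a finite combination of basis functions.*

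Theorem 3 does not contain the theorems of Hall and Stone, whose kernels need not be ordered as operators. Also, its convergence is in probability, whereas Stone's is almost sure.

We turn to the converse. Let $\mathcal M$ be a class of finite sets of positive integers, used as in example (a). Call $\mathcal M$ *universal* if (1.2) holds for every sequence of spaces, orthonormal systems and bounded densities, indexed by $n$, along which $D_*\to\infty$ in probability. The systems need not be complete.

THEOREM 4. *The class $\mathcal M$ is universal if and only if its breadth is finite.*

*If the breadth is infinite, there are orthonormal systems in $L^2[0,2]$ and densities bounded by* 2, *depending on $n$, for which $D_*\to\infty$ and*

$$\liminf_{n\to\infty}P\{I_n(\hat w)>\tfrac32\inf I_n\}\ge e^{-1}.\tag{2.6}$$

*If the condition on unions fails for every $s$, such systems and densities exist for every rule of selection, and the probability may be made to tend to one.*

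For example, the rectangles $\{1,\dots,m_1\}\times\{1,\dots,m_2\}$ in a doubly indexed system fail the condition on unions. Any optimality theorem for them must therefore use special properties of the system.

Our last result shows that $\kappa$ cannot be removed from Theorem 2.

THEOREM 5. *Let $f$ be uniform on $[0,1]$, and let $n\to\infty$ through powers of* 4. *There are finite, totally ordered classes of filters of finite rank, depending on $n$, for which $D_*\to\infty$ in probability and*

$$\liminf P\{I_n(\hat w)>\tfrac32\inf I_n\}\ge(16e)^{-1}.$$

## 3. Proofs.

The letter $C$ denotes constants depending only on $s$, and $\ell(u)=\log^2(e+u)$.

Sets $G_1,\dots,G_k$ and points $\omega_1,\dots,\omega_k$ form a *star* if $\omega_i\in G_j$ exactly when $i=j$. They form a *co-star* if $\omega_i\notin G_j$ exactly when $i=j$. No member can be dropped from a union precisely when the members form a star with suitable points. The same is true of intersections and co-stars. Hence a class of sets has breadth at most $s$ if and only if it has no star or co-star of size $s+1$.

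PROOF OF THEOREM 1. We use two lemmas, whose proofs are deferred. Say that a class $\mathcal G$ of subsets of $\Omega$ is *$c$-ordered* if $\mathcal G$ and $\Omega$ can each be split into at most $c$ parts, so that the traces of any part of $\mathcal G$ on any part of $\Omega$ are totally ordered by inclusion.

LEMMA 1. *If $\Omega$ is finite and $\mathcal G$ has breadth at most $s$, then $\mathcal G$ is $c$-ordered for some $c$ depending only on $s$.*

LEMMA 2. *Let $\mathcal G$ be a finite class of subsets of $\Omega$, of breadth at most $s$. On the algebra generated by $\mathcal G$, let $\nu\le\nu_1$ be finite measures, and let $\zeta$ be a random signed measure with $E\zeta^2(F)\le\nu(F)$ for all $F$. With $0/0=0$, define*

$$\rho_0(G)=\max_{F\subseteq G}\zeta^2(F)/\nu_1(F),\qquad\rho(G)=\min\{\rho_0(G),\rho_0(\Omega\setminus G)\}.$$

*Then the least $M$ for which*

$$|\zeta(G)|\le M\{1+\nu(G)\}^{1/2}\,\ell\{\nu_1(G)+\rho(G)\}\quad\text{for all }G\in\mathcal G$$

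*satisfies $EM^2\le C$.*

Subclasses of $W$ inherit the hypotheses, and the event (2.4) decreases as the class grows. We may therefore suppose that $W$ is finite.

*Step 1: notation and exact identities.* Let $\bar w$ be the maximum of the filters in $W$. Split the line into Borel sets $\Lambda_w$ on which $w=\bar w$, and put $k(x)=\sum_w1_{\Lambda_w}(A)k_w(x)$. Then $\langle k(x),g\rangle=(\bar w^{1/2}g)(x)$ almost everywhere. By separability, $k_w(x)=(w/\bar w)^{1/2}k(x)$ almost everywhere.

We treat $\eta_i=b^{-1/2}(\delta_{X_i}-f)$ as a formal vector. For $g\in L^2(\mu)$ and $0\le u\le\bar w^{1/2}$, define

$$\langle g,\eta_i\rangle=b^{-1/2}\{g(X_i)-\langle g,f\rangle\},\qquad u\eta_i=b^{-1/2}\{(u/\bar w^{1/2})k(X_i)-uf\}.$$

Thus $u\eta_i$ is an element of $L^2(\mu)$, and $\langle g,u\eta_i\rangle=\langle ug,\eta_i\rangle$ almost surely. For $0\le u\le\bar w$, put $\langle\eta_i,u\eta_j\rangle=\langle u^{1/2}\eta_i,u^{1/2}\eta_j\rangle$. Extend this notation linearly to sums of the $\eta_i$. By (2.1),

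$$E\langle g,\eta_i\rangle=0,\qquad E\langle g,\eta_i\rangle^2\le\|g\|^2.\tag{3.1}$$

Now fix $g=(n/b)^{1/2}f$ and $Z=n^{-1/2}\sum\eta_i$, and define

$$B(w)=\|(1-w)g\|^2,\qquad J(w)=\langle(1-w)g,Z\rangle,\qquad V(w)=\langle Z,wZ\rangle,$$

$$Q(w)=n^{-1}\textstyle\sum_i\langle\eta_i,w\eta_i\rangle,\qquad U(w)=n^{-1}\sum_{i\ne j}\langle\eta_i,w\eta_j\rangle=V(w)-Q(w).$$

Both $V$ and $Q$ are nonnegative and increasing in $w$. We have $f_n-f=(b/n)^{1/2}\{wZ-(1-w)g\}$ and $w(1-w)=(1-w^2)-(1-w)$. Therefore

$$D(w)=B(w)+V(w^2)-2\{J(w^2)-J(w)\}.\tag{3.2}$$

The average of $K_w(X_i,X_j)$ over $i\ne j$ equals

$$\langle f,wf\rangle+2(b/n)^{1/2}\langle wf,Z\rangle+bU(w)/(n-1).$$

Also $\langle f_n,f\rangle=\langle f,wf\rangle+(b/n)^{1/2}\langle wf,Z\rangle$ and $(b/n)^{1/2}\langle f,Z\rangle=n^{-1}\sum f(X_j)-\int f^2$. Substitution in (2.3) gives

$$r_n(w)=(2b/n)\{J(w)-n(n-1)^{-1}U(w)\}.\tag{3.3}$$

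Let $\Omega=\mathbb R\times(0,1)$ and $G_w=\{(\lambda,t)\in\Omega:t<w(\lambda)\}$. The sets $G_w$ form a class of breadth at most $s$, and so do their complements. For $F$ in the algebra they generate, put $u_F(\lambda)=\int1_F(\lambda,t)\,dt$.

*Step 2: the linear term.* Put $v_F(\lambda)=\int2(1-t)1_F(\lambda,t)\,dt$. Among subsets of $(0,a)$ of length $u$, the integral of $2(1-t)$ is least on $(a-u,a)$, where it equals $u(2-2a+u)$. This is at least $u^2/a$, because $u\le a\le1$. Hence $u_F^2\le v_F$ for every $F$, and $u_F^2\le wv_F$ if $F\subseteq G_w$.

Apply Lemma 2 to the sets $G=\Omega\setminus G_w$, with

$$\zeta(F)=\langle u_Fg,Z\rangle,\qquad\nu(F)=\nu_1(F)=\langle g,v_Fg\rangle.$$

By (3.1), $E\zeta^2(F)\le\nu(F)$. We have $\zeta(G)=J(w)$ and $\nu(G)=B(w)$. For $F\subseteq G_w$,

$$\zeta^2(F)=\langle u_Fw^{-1/2}g,\,w^{1/2}Z\rangle^2\le\nu(F)V(w),$$

so that $\rho(G)\le V(w)$. Thus for all $w\in W$,

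$$|J(w)|\le M_1\{1+B(w)\}^{1/2}\ell\{B(w)+V(w)\},\qquad EM_1^2\le C.\tag{3.4}$$

*Step 3: the quadratic term.* We use the standard device of decoupling by a random split; see de la Peña and Giné (1999). Let $\sigma$ contain each of $1,\dots,n$ with probability $\frac12$, independently of one another and of the sample. Write $E_\sigma$ for expectation over $\sigma$ alone. Put $Y=n^{-1/2}\sum_{i\in\sigma}\eta_i$ and $Y'=Z-Y$. Then $U(w)=4E_\sigma\langle Y,wY'\rangle$.

Condition on $\sigma$ and on the $X_i$ with $i\in\sigma$. Apply Lemma 2 to the sets $G_w$, regarded as subsets of their union, with

$$\zeta(F)=\langle Y,u_FY'\rangle,\qquad\nu(F)=\langle Y,v_F'Y\rangle,\qquad\nu_1(F)=2\langle Y,u_FY\rangle,$$

where $v'_F(\lambda)=\int2t\,1_F(\lambda,t)\,dt$. Here $u_F^2\le v_F'\le2u_F$. Hence $\nu\le\nu_1$, and by (3.1) the conditional mean of $\zeta^2(F)$ is at most $\|u_FY\|^2\le\nu(F)$. We have $\nu(G_w)=\|wY\|^2$, and the Cauchy–Schwarz inequality gives $\rho_0(G_w)\le\langle Y',wY'\rangle$. Therefore, for all $w\in W$,

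$$|\langle Y,wY'\rangle|\le M_\sigma(1+\|wY\|^2)^{1/2}\,\ell(2\langle Y,wY\rangle+\langle Y',wY'\rangle),\qquad EM_\sigma^2\le C.\tag{3.5}$$

Next hold the whole sample fixed. We may write $2Y=Z+n^{-1/2}\sum\varepsilon_i\eta_i$ with independent random signs $\varepsilon_i$. It follows that

$$E_\sigma\langle Y,uY\rangle=E_\sigma\langle Y',uY'\rangle=\tfrac14\{V(u)+Q(u)\}.$$

For vectors $a_i$ in a Hilbert space, direct expansion gives $E\|a_0+\sum_{i\ge1}\varepsilon_ia_i\|^4\le3(\sum_{i\ge0}\|a_i\|^2)^2$. So $E_\sigma\|wY\|^4\le\{V(w^2)+Q(w^2)\}^2$.

The function $\log^8(e^7+u)$ is concave on $[0,\infty)$ and is within a constant factor of $\ell^4(u)$. So $E_\sigma\ell^4(\xi)\le C\ell^4(E_\sigma\xi)$ for $\xi\ge0$. Average (3.5) over $\sigma$, using Hölder's inequality with exponents $2,4,4$. With $M_2=C(E_\sigma M_\sigma^2)^{1/2}$ we obtain, for all $w\in W$,

$$|U(w)|\le M_2\{1+V(w^2)+Q(w^2)\}^{1/2}\ell\{V(w)+Q(w)\},\qquad EM_2^2\le C.\tag{3.6}$$

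*Step 4: return to the realised error.* The class $\{w^2:w\in W\}$ has the same breadth as $W$, so (3.4) and (3.6) apply to it as well. Note that $w^2\le w$ and $B(w^2)\le4B(w)$. Put

$$S=1+B(w)+V(w^2)+Q(w^2),\qquad T=e+B(w)+V(w)+Q(w).$$

Let $y\ge1$. By Chebyshev's inequality there is an event of probability at least $1-Cy^{-2}$ on which, for every $w$, each of $|J(w)|$, $|J(w^2)|$, $|U(w)|$ and $|U(w^2)|$ is at most

$$\Delta=yS^{1/2}\log^2T.$$

We work on this event and write $D=D(w)$. Since $Q(w^2)\le V(w^2)+\Delta$, identity (3.2) gives $S\le1+2D+9\Delta$. Solving this quadratic inequality for $S^{1/2}$, we find that

$$S\le C(D+y^2\log^4T),\qquad\Delta\le C(yD^{1/2}\log^2T+y^2\log^4T).\tag{3.7}$$

It remains to bound $T$. Since $\|f\|^2\le b$,

$$\langle\eta_i,w\eta_i\rangle\le2b^{-1}K_w(X_i,X_i)+2,\qquad b^{-1}\int K_w^2(X_i,\cdot)\le2\|w\eta_i\|^2+2.$$

Condition (2.2) now yields $Q(w)\le8\kappa S$. As $V(w)\le Q(w)+\Delta$, it follows from (3.7) that

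$$T\le C\kappa(D+y^2\log^4T)\le C\kappa(D+y^2T^{1/2}).$$

Hence $T\le C(\kappa D+\kappa^2y^4)$, and $\log T\le C\log(e+\kappa+y+D)$.

By (3.3), $|r_n(w)|\le6b\Delta/n$. Taking $y=\tau/C_1$ with $C_1=C_1(s)$ large enough, we obtain (2.4) from (3.7) for $\tau\ge C_1$. For smaller $\tau$ the assertion is empty once $C\ge C_1^2$.

We record that on the same event

$$B(w)+V(w^2)\le C[D(w)+\tau^2L^4\{D(w)\}]\quad\text{for all }w\in W.\tag{3.8}$$

This bound passes to countable classes along with (2.4). Only the lemmas remain to be proved.

PROOF OF LEMMA 1. In the language of bipartite graphs, the lemma is a form of a structure theorem of Atminas (2022). We give a direct proof, with no attempt to obtain a good constant.

Let $p$ and $q$ be the largest sizes of a star and a co-star in $\mathcal G$. We show by induction on $r$ that if $p+q\le r$, then $\mathcal G$ is $c(r)$-ordered. Two incomparable sets form both a star and a co-star, so $c(3)=1$.

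Three facts will be used, the last two of which follow by taking common refinements. A subclass of a $c$-ordered class is $c$-ordered. The union of two $c$-ordered classes is $2c^2$-ordered. A class whose traces on a set and on its complement are both $c$-ordered is $2c^2$-ordered.

Fix $P\in\mathcal G$, and let $\mathcal N(P)$ consist of the members incomparable with $P$. Choose a minimal set of points of $P$ such that each member of $\mathcal N(P)$ omits one of them. By minimality they are the points of a co-star, so there are at most $q$ of them. Likewise there are at most $p$ points outside $P$ such that each member of $\mathcal N(P)$ contains one of them. Thus $\mathcal N(P)$ splits into at most $r^2$ subclasses, in each of which all members omit a fixed $a\in P$ and contain a fixed $a'\notin P$.

Consider one such subclass. Any star with points outside $P$ can be enlarged by adding the set $P$ and the point $a$. Any co-star with points in $P$ can be enlarged by adding $P$ and $a'$. The induction hypothesis therefore applies to the traces of the subclass on $\Omega\setminus P$ and on $P$. It follows that $\mathcal N(P)\cup\{P\}$ is $c_1$-ordered, with $c_1$ depending only on $r$.

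Now make $\mathcal G$ a graph by joining incomparable members, and fix a total order $\prec$ extending inclusion. If $F\prec G\prec F'$ and $F$ is joined to $F'$, then $G$ is joined to one of them, since otherwise $F\subset G\subset F'$. In each component, let *level $k$* consist of the members at distance $k$ from the first member $F_0$.

For $k\ge1$, let $F_0,\dots,F_k$ be a shortest path to the last member $F_k$ of level $k$. Any other $G$ in that level satisfies $F_i\prec G\prec F_{i+1}$ for some $i$, and so is joined to a member of the path. In view of its distance from $F_0$, that member is $F_{k-1}$ or $F_k$. Hence each level is $c_2$-ordered, with $c_2=2c_1^2$.

Consider the graph induced on the union of all even levels. Each of its components $\mathcal H$ lies in a single level, and so is $c_2$-ordered. Members of two different components $\mathcal H$ and $\mathcal H'$ are comparable. The direction of inclusion cannot change along an edge of either component, for the ends of that edge would then be comparable. So all members of one component are contained in all members of the other. The sets $\Omega_{\mathcal H}=\bigcup\mathcal H\setminus\bigcap\mathcal H$ are therefore disjoint.

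For each $\mathcal H$, number the parts of $\mathcal H$ and the parts of $\Omega_{\mathcal H}$ from $1$ to $c_2$. Merge parts bearing the same number, and place the remaining points of $\Omega$ in part 1. Two sets in one merged part either come from different components and are nested, or come from the same $\mathcal H$ and agree outside $\Omega_{\mathcal H}$. In both cases their traces on each merged part of $\Omega$ are nested. Thus the even levels together are $c_2$-ordered. The same holds for the odd levels, and we may take $c(r)=2c_2^2$.

PROOF OF LEMMA 2. By identifying the atoms of the algebra with points, we may take $\Omega$ to be finite. Suppose first that $\mathcal G$ is totally ordered. We use the dyadic argument of Rademacher and Menshov, stopped at a depth determined by $\nu_1$ and $\rho$.

For $l\in\{1,2,4,\dots\}$ and integers $0\le k\le l$, consider the members $G$ with $\nu(G)\le2^k$ and $\nu_1(G)\le2^l$. Group them according to the integer part of $2^l\nu_1(G)$, and retain the smallest and largest member of each group. This gives sets $G_1\subset\dots\subset G_N$ with $N\le4^{l+1}$. Put $G_0=\emptyset$ and $M_{kl}=\max_{0\le i\le N}|\zeta(G_i)|$.

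Each interval $(0,i]$ is a disjoint union of dyadic intervals $(a,a']\subseteq(0,N]$, at most one of each length. There are at most $2l+3\le5l$ lengths. Therefore

$$M_{kl}^2\le5l\textstyle\sum_{(a,a']}\zeta^2(G_{a'}\setminus G_a).$$

The sets corresponding to intervals of one length are disjoint subsets of $G_N$, so $EM_{kl}^2\le25\,l^22^k$. Hence $M_0^2=\sum_l\sum_k2^{-k}l^{-4}M_{kl}^2$ has mean at most $50\sum_ll^{-1}=100$.

Given $G\in\mathcal G$, take the least permitted $l$ with $2^l\ge\nu_1(G)+\rho(G)$, and the least $k\ge0$ with $2^k\ge\nu(G)$. Then

$$k\le l\le3\log\{e+\nu_1(G)+\rho(G)\},\qquad2^k\le2\{1+\nu(G)\}.$$

If $\rho(G)=\rho_0(G)$, let $G'$ be the smallest member of the group containing $G$. Otherwise let it be the largest. The symmetric difference $F$ of $G$ and $G'$ has $\nu_1(F)\le2^{-l}$, and by the choice of $G'$ we have $\zeta^2(F)\le\rho(G)2^{-l}\le1$. Thus $|\zeta(G)|\le1+M_02^{k/2}l^2$, which proves the lemma for ordered classes.

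In general, use Lemma 1 and apply the ordered case to the traces of each part of $\mathcal G$ on each part $\Omega_j$ of $\Omega$. The values of $\nu$, $\nu_1$ and $\rho$ for $G\cap\Omega_j$, computed within $\Omega_j$, do not exceed those for $G$. Since $\zeta(G)=\sum_j\zeta(G\cap\Omega_j)$, the variable $M$ is at most the sum of the $c^2$ variables so obtained. This completes the proofs of Lemma 2 and Theorem 1.

PROOF OF THEOREM 2. Write $\hat D=D(\hat w)$. The function $\Psi$ is continuous, increasing and at least 1. On the event (2.4), compare $\hat w$ with filters for which $D(w)$ approaches $D_*$. This gives

$$\hat D\le D_*+1+\Psi(D_*)+\Psi(\hat D)\le D_*+3\Psi(\hat D).$$

Hence $\hat D\le2D_*+C\tau^2L^4(\hat D)$. Since $L^4(\hat D)\le C(e+\kappa+\tau+\hat D)^{1/2}$, we have $\hat D\le C(D_*+\kappa+\tau^4)$, and so $L(\hat D)\le CL(D_*)$. These bounds imply $\Psi(\hat D)\le C\Psi(D_*)$, which proves (2.5).

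If $D_*/\log^4(e+\kappa)\to\infty$ in probability, then $\Psi(D_*)/D_*\to0$ in probability for each fixed $\tau$. Letting $\tau\to\infty$ gives (1.2).

PROOF OF THEOREM 3. By Theorem 2 and (3.8), it suffices to show that $\inf_W\{B(w)+V(w^2)\}\to\infty$ in probability. Fix $w_0\in W$. For $w\le w_0$,

$$B(w)\ge(n/b)\|f-w_0f\|^2\to\infty.$$

Let $\{\phi_j\}$ be an orthonormal basis. For $w\ge w_0$ and any $k$,

$$V(w^2)\ge\|w_0Z\|^2\ge\textstyle\sum_{j\le k}\langle w_0\phi_j,Z\rangle^2.$$

By the central limit theorem, the last sum converges in distribution to the squared length of a centred normal vector. By (3.1) its covariance matrix is at most the identity, and its trace is

$$a=b^{-1}\textstyle\sum_{j\le k}\operatorname{var}\{(w_0\phi_j)(X_1)\}.$$

The limit has mean $a$ and variance at most $2a$, so it exceeds $a/2$ with probability at least $1-8/a$.

It remains to show that $a$ can be made arbitrarily large. As $w_0$ tends strongly to the identity, $ba$ tends to $\sum_{j\le k}(\int\phi_j^2f-\langle\phi_j,f\rangle^2)$. Choose $\epsilon>0$ so that $F=\{f>\epsilon\}$ has positive measure. Since $\mu$ is nonatomic,

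$$\textstyle\sum_j\int\phi_j^2f\ge\epsilon\sum_j\int_F\phi_j^2=\epsilon\dim L^2(F)=\infty,$$

whereas $\sum_j\langle\phi_j,f\rangle^2\le b$. The theorem follows.

PROOF OF THEOREM 4. Sufficiency is Theorem 2 with $\kappa=1$. If the breadth is infinite, $\mathcal M$ has arbitrarily large stars or arbitrarily large co-stars. Take one of size $N$, and relabel its points $1,\dots,N$.

The density will be carried by $[0,1]$, and $\phi_1,\dots,\phi_N$ by $[0,\frac32]$. Let all other $\phi_j$ be orthonormal functions carried by $(\frac32,2]$. These affect neither $I_n$ nor $\beta_n$, so we identify each model with its trace $m$ on $\{1,\dots,N\}$. Write $\hat\theta_i=n^{-1}\sum_j\phi_i(X_j)$.

*Stars.* Here the traces include all singletons. Take $N=4^n$, and let $\phi_1,\dots,\phi_N$ be Rademacher functions on $[0,1]$. Let $f=1+\phi_a$ on $[0,1]$, where $1\le a\le N$. Then $\hat\theta_a=1$ almost surely, and

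$$I_n(m)=1+1\{a\notin m\}+\textstyle\sum_{i\in m,\,i\ne a}\hat\theta_i^2.$$

Thus $\inf I_n=1$ and $D_*=n/2$. Put $H=\{i:\hat\theta_i=1\}$. Then $I_n(m)\ge2$ unless $m\cap H=\{a\}$.

Give $a$ the uniform prior. Its posterior is uniform on $H$, and $|H|-1$ is binomial with parameters $N-1$ and $2^{-n}$. Any rule therefore achieves $I_n<2$ with average probability at most $E|H|^{-1}$, which tends to zero. For some value of $a$ the probability is no greater than this average. This proves (2.6) in the present case, and also the last assertion of the theorem.

*Co-stars.* Now the traces include all complements of singletons. Let $f$ be uniform on $[0,1]$, and put $N=\lceil2n^{1/2}\rceil$ and $\theta=(N+1)^{-1/2}$. Choose disjoint intervals $F_1,\dots,F_N\subset[0,1]$ of length $(nN)^{-1}$, with union $F$. On $[0,1]$ define

$$\phi_i=\theta\{1+\tfrac32n(1_{F_i}-N^{-1}1_F)\}.$$

The Gram matrix $\Gamma$ of these functions has eigenvalues $N\theta^2$ and $9n\theta^2/(4N)$, both less than 1. Extend the functions to $(1,\frac32]$ so that their Gram matrix there is the identity minus $\Gamma$. They are then orthonormal, and $\langle\phi_i,f\rangle=\theta$. Writing $\hat\theta_i=\theta(1+d_i)$, we have

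$$I_n(m)=\theta^2\{1+N-|m|+\textstyle\sum_{i\in m}d_i^2\}.\tag{3.9}$$

In particular $D_*\ge n\theta^2\to\infty$.

With probability tending to $e^{-1}$, exactly one observation falls in $F$. Suppose it falls in $F_a$. Then $d_a=\frac32(1-N^{-1})$, and $d_i=-3/(2N)$ for $i\ne a$. The average of $\phi_i(X_j)\phi_i(X_k)$ over $j\ne k$ is $\theta^2(1+2d_i)$, and so

$$\beta_n(m)=\theta^2\textstyle\sum_{i\in m}(d_i^2-2d_i-1).$$

The summand for $i=a$ tends to $-\frac74$. The other summands are equal and tend to $-1$. For large $n$, therefore, the complement of any singleton other than $\{a\}$ improves on every model omitting $a$ by at least $\theta^2/2>1/n$. So the selected model contains $a$, and by (3.9) its error is at least $\{\frac{13}4+o(1)\}\theta^2$. The complement of $\{a\}$ has error $\{2+o(1)\}\theta^2$. Since $\frac{13}8>\frac32$, (2.6) follows.

PROOF OF THEOREM 5. We use the theorem of Ul'yanov and Olevskii (see Olevskii, 1975, Chapter III). It states that in every complete orthonormal system on $[0,1]$, some series with square summable coefficients diverges almost everywhere after rearrangement. We first deduce that for each $K\ge4$ there are finitely many distinct nonconstant Walsh functions $\psi_j$, and numbers $a_j>0$ with $\sum a_j^2\le1$, such that

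$$\max_k\textstyle\sum_{j\le k}a_j\psi_j>K\quad\text{on a set of measure at least }\tfrac18.\tag{3.10}$$

Take a divergent rearranged Walsh series. For some $\delta>0$, every tail of it has a partial sum exceeding $\delta$ in modulus at each point of a set of measure greater than $\frac34$. Truncate a remote tail and multiply it by $4K/\delta$. This gives a finite sum of nonconstant Walsh functions, with squared coefficients totalling at most 1, whose largest absolute partial sum exceeds $4K$ on a set of measure greater than $\frac34$.

Keep only the positive coefficients or only the negative ones, changing signs in the latter case. For one of these choices the largest absolute partial sum exceeds $2K$ on a set of measure greater than $\frac38$. If (3.10) does not yet hold, some partial sum is below $-2K$ on a set of measure greater than $\frac14$. The full sum exceeds $-K$ outside a set of measure at most $K^{-2}$, so reversing the order of the terms gives (3.10).

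Now let $n=4^m$ with $m\ge2$, and take $K=m+2$. Put $\phi_j(x)=n^{1/2}\psi_j(nx)$ on $[0,n^{-1})$ and $\phi_j=0$ elsewhere. The Rademacher functions $R_1,\dots,R_{2m}$ are constant on that interval. Together with the constant 1 and the $\phi_j$, they therefore form an orthonormal system.

Let $w_*$ be the projection onto the span of $1,R_1,\dots,R_m$. For $k\ge0$, let $w_k$ give weight 1 to $1,R_1,\dots,R_{2m}$, weight $a_j$ to $\phi_j$ for $j\le k$, and weight 0 to everything else. These filters are totally ordered.

The variables $n^{-1}\{\sum_jR_i(X_j)\}^2$ are independent, with mean 1 and variance at most 2. Hence $D(w_*)/m\to1$ and $D(w_0)/m\to2$ in probability. Also $D(w_k)\ge D(w_0)\ge D(w_*)$ for all $k$. Thus $D_*\to\infty$, and it suffices to bound $P(\hat w\ne w_*)$ from below.

A Rademacher function with empirical coefficient $\hat\theta$ adds $\hat\theta^2-2(n\hat\theta^2-1)/(n-1)\le4/n$ to $\beta_n$. So $n\{\beta_n(w_0)-\beta_n(w_*)\}\le4m$.

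With probability tending to $(2e)^{-1}$, exactly two observations $x/n$ and $x'/n$ fall in $[0,n^{-1})$. Then $\psi_j(x)\psi_j(x')=\psi_j(z)$, where the dyadic sum $z$ of $x$ and $x'$ is uniformly distributed, and

$$n\{\beta_n(w_k)-\beta_n(w_0)\}\le4-4n(n-1)^{-1}\textstyle\sum_{j\le k}a_j\psi_j(z).$$

By (3.10), with conditional probability at least $\frac18$ there is a $k$ for which

$$n\{\beta_n(w_k)-\beta_n(w_*)\}\le4m+4-4K=-4.$$

In that case $\hat w\ne w_*$, and the theorem is proved.
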